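# Wolfe Trust-Region BFGS on Smooth Nonconvex Functions: Limits Are Stationary, and a Cap on the Radius Gives Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gertz's quasi-Newton method performs a Wolfe line search along a trust-region step, so that the BFGS update can be applied at every iteration. Its convergence theory assumes that the BFGS matrices stay bounded, which can fail on nonconvex functions. We remove this assumption for the standard subproblem solvers and for objectives that are bounded below and have a Lipschitz gradient $g$. With Gertz's own rules for the radius, the method cannot converge to a nonstationary point, and $\liminf\|g_k\|=0$ whenever the steps tend to zero. No condition on the steps is needed if the radii are made to tend to zero, at any rate. One explicit cap on the radius gives $g_k\to0$ and reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-2})$ iterations. It also preserves superlinear convergence under the usual local assumptions. For limited-memory BFGS, a fixed cap proportional to $1/k$ gives the same order of complexity. No update is skipped or damped.

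**Key words.** Unconstrained Optimization, Nonconvex Optimization, BFGS Update, Trust-Region Methods, Wolfe Conditions.

## 1. Introduction

The BFGS method is a standard tool for minimizing a smooth function $f(x)$ over $x\in\mathbb{R}^n$ when only the gradient $g(x)=\nabla f(x)$ is available. It is used routinely on nonconvex functions, but most of its global theory requires convexity. Without convexity, the approximate Hessians $B_k$ may grow without bound while the steps become orthogonal to the gradient.

There are two customary responses. One is to skip or alter the update when it looks dangerous, which gives up the quasi-Newton condition. The other is to assume that $\{B_k\}$ is bounded, which excludes the difficulty by hypothesis.

Gertz [11] proposed a method that has no need of the first response. It solves a trust-region subproblem, searches along the solution for a point that meets the Wolfe conditions, and derives the next radius from the length of the accepted step. In his experiments this method solved 53 test problems, while a line-search BFGS method solved 33. His theorems, however, assume that $\{B_k\}$ is bounded. They do not show whether the method he tested has the most basic property expected of a trust-region method, that it cannot come to rest at a point where the gradient is nonzero.

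In this paper we prove that it has this property whenever $g$ is locally Lipschitz continuous. The proof depends on an interaction between the two halves of the method. The Wolfe conditions bound the term that the BFGS formula adds to $B_k$ by a multiple of the term that it subtracts. The multiplier is proportional to the length of the *trial* step. A line search does not control that length, but a trust region does.

The same estimate shows how to obtain convergence with no condition on the iterates. Suppose that $f$ is bounded below and has a Lipschitz gradient. We show that $\liminf\|g_k\|=0$ for every sequence of radii that tends to zero. We then give a one-line change to Gertz's rules under which $g_k\to0$ and $O(\epsilon^{-2})$ iterations suffice to reach $\|g_k\|<\epsilon$. Near a nondegenerate minimizer, under the usual assumptions, the resulting method takes pure quasi-Newton steps. Some change is necessary for such a result, because the original rules admit nonconvergent runs with long steps.

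## 2. Trust-Region Steps

We write $g_k=g(x_k)$, and $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Every $B_k$ is symmetric and positive definite. The trial step $s_k$ is obtained from the subproblem

$$\begin{array}{l}\text{minimize}\quad \mathcal{Q}_k(s)=g_k^Ts+\tfrac12 s^TB_ks\\ \text{subject to } \|s\|_k\le\delta_k .\end{array}\tag{1}$$

The norm $\|\cdot\|_k$ may vary with $k$, provided that there is a constant $\kappa$ for which

$$\|s\|_k\le\|s\|\le\kappa\|s\|_k\quad\text{for all } s \text{ and } k.\tag{2}$$

Thus $\kappa=1$ for the Euclidean norm, and $\kappa=\sqrt n$ for the infinity norm used in the experiments of [11]. The scaled norms allowed in [11] satisfy (2) once the norms and radii are multiplied by a common constant.

The subproblem need not be solved exactly. We require that $s_k$ be feasible, that

$$s_k\ne0\quad\text{and}\quad\mathcal{Q}_k(s_k)\le0,\tag{3}$$

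and that, for a constant $\tau\in(0,1]$, at least one of the inequalities

$$\|B_ks_k\|\ge\tau\|g_k\|,\tag{4}$$

$$-g_k^Ts_k\ge\tau\|g_k\|\|s_k\|\tag{5}$$

hold. The first says that $s_k$ resembles the quasi-Newton step, and the second that it resembles the steepest-descent step. These conditions do not have to be tested, because the usual solvers satisfy them.

**Lemma 1.** *Let $g_k\neq0$. The exact solution of (1) meets these requirements with $\tau=1/(2\kappa)$, and it also satisfies $s_k^TB_ks_k\le-g_k^Ts_k$. The dogleg step and the unpreconditioned truncated conjugate-gradient step [20] meet them with $\tau=1$.*

*Proof.* The exact solution clearly satisfies (3). Let $r=g_k+B_ks_k$. Optimality gives $r^T(u-s_k)\ge0$ for all feasible $u$, and by (2) every $u$ with $\|u\|\le\delta_k$ is feasible. Hence

$$-g_k^Ts_k\ \ge\ s_k^TB_ks_k+\delta_k\|r\|\ \ge\ s_k^TB_ks_k+\|s_k\|\|r\|/\kappa .\tag{6}$$

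Either $\|B_ks_k\|\ge\frac12\|g_k\|$, and (4) holds, or $\|r\|\ge\frac12\|g_k\|$, and (6) gives (5).

Each of the other two steps has one of two forms. It may be a positive multiple of $-g_k$ that decreases the model, in which case (3) and (5) hold. Otherwise it is a convex combination of points $u$, each of which minimizes $\mathcal{Q}_k$ over a subspace containing $g_k$. These points satisfy $\mathcal{Q}_k(u)<0$ and $g_k^TB_ku=-\|g_k\|^2$. The same relations then hold for $s_k$, and they imply (3) and (4). □

## 3. The Wolfe Conditions and the BFGS Update

The next iterate is $x_{k+1}=x_k+p_k$, where $p_k=\alpha_ks_k$. For constants $0<\eta_1<\omega<1$, the step length $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\eta_1\alpha_kg_k^Ts_k\tag{7}$$

and

$$g_{k+1}^Ts_k\ge\omega g_k^Ts_k.\tag{8}$$

The strong Wolfe conditions, which are used in [11], also require $g_{k+1}^Ts_k\le-\omega g_k^Ts_k$. Our results cover both forms. A suitable $\alpha_k$ exists whenever $f$ is bounded below, and $p_k$ is allowed to leave the trust region.

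Let $y_k=g_{k+1}-g_k$. Condition (8) gives $y_k^Tp_k>0$, so the BFGS update

$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k}\tag{9}$$

preserves positive definiteness. The norms of the subtracted and added terms are

$$R_k=\frac{\|B_kp_k\|^2}{p_k^TB_kp_k}\quad\text{and}\quad\Lambda_k=\frac{\|y_k\|^2}{y_k^Tp_k}.\tag{10}$$

We note that $p_k^TB_kp_k/\|p_k\|^2\le R_k\le\|B_k\|$. We use the standard identities [1, 17]

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-R_k+\Lambda_k,\qquad \det B_{k+1}=\frac{y_k^Tp_k}{p_k^TB_kp_k}\det B_k.\tag{11}$$

We also use the function introduced by Byrd and Nocedal [1], scaled by a Lipschitz constant $L$ of the gradient:

$$\psi(B)=\operatorname{tr}(B/L)-\ln\det(B/L)-n.\tag{12}$$

It is nonnegative for positive-definite $B$, and $\psi(LI)=0$.

## 4. Earlier Convergence Results

If $f$ is convex, then $\Lambda_k\le L$. Powell [17] combined this bound with (11) to prove convergence of the line-search BFGS method. Byrd, Nocedal, and Yuan [2] extended his theorem to the restricted Broyden class, excluding DFP. Ding et al. [7] recently used (12) to obtain an $O(\epsilon^{-2})$ bound for line-search BFGS on smooth convex functions. Our handling of the trace and determinant comes from these papers and from [1]. The new element is an inequality that takes the place of $\Lambda_k\le L$.

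For nonconvex functions, Dai [5], Mascarenhas [15], and Diao [6] give examples in which the gradients of line-search BFGS stay bounded away from zero. The closest positive result that we know is due to Pu and Yu [19]. They show that the limit of a convergent DFP sequence is stationary when the line searches are exact, in which case DFP and BFGS generate the same iterates.

In trust-region theory, Powell [18] weakened the assumption of bounded matrices to $\|B_k\|=O(k)$. This covers the BFGS update on convex functions, but not on general ones. Under this growth condition alone, the sharp complexity bound for classical trust-region methods is exponential in $\epsilon^{-2}$, as Diouane, Habiboullah, and Orban [9] have shown. Radii that tend to zero with the gradient have been analyzed with bounded Hessians; see Curtis, Lubberts, and Robinson [4].

Other authors restrict the update. Nocedal and Yuan [16] skip it when the measured curvature is not positive. Li and Fukushima [12] obtain convergence on nonconvex functions by skipping it when the curvature is small. The recent analysis of limited-memory trust-region methods in [8] assumes a uniform curvature inequality for every stored BFGS pair. Convergence can also be forced by testing the angle between $s_k$ and $-g_k$, or by inserting steepest-descent steps. The methods below use none of these devices.

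## 5. The Wolfe Trust-Region BFGS Algorithm

Most of our analysis does not depend on how the radius is chosen, so we first leave that choice open.

**Algorithm 5.1.** *Wolfe Trust-Region BFGS Algorithm*

Let $x_0$, $\delta_0>0$, and a positive-definite $B_0$ be given.
$k\leftarrow0$
**while** $g_k\ne0$
  Find $s_k$ with $\|s_k\|_k\le\delta_k$ that satisfies (3) and at least one of (4) and (5).
  Find $\alpha_k$ that satisfies (7) and (8).
  $x_{k+1}\leftarrow x_k+\alpha_ks_k$
  Compute $B_{k+1}$ from (9).
  Choose $\delta_{k+1}>0$.
  $k\leftarrow k+1$
**end**

Gertz gives two rules for the radius. The basic rule [11, Algorithm 5.1] takes $\delta_{k+1}$ to be a number $\hat\delta\in[\|p_k\|_k,\nu\|p_k\|_k]$, where $\nu\ge1$. The biased rule [11, Algorithm 5.2] has further constants $0<\alpha_{\min}<1$ and $\gamma_3>\nu$. It takes $\delta_{k+1}=\max(\delta_k,\hat\delta,\gamma_3\|s_k\|_k)$ if $\alpha_k\ge\alpha_{\min}$ and the trial step passes a ratio test, and it takes $\delta_{k+1}=\hat\delta$ otherwise.

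We call a rule a *step-length rule* if, for some constant $\bar\nu\ge1$,

$$\|p_k\|_k\le\delta_{k+1}\le\begin{cases}\bar\nu\|p_k\|_k&\text{if }\alpha_k<1/\bar\nu,\\ \max(\delta_k,\bar\nu\|p_k\|_k)&\text{otherwise.}\end{cases}\tag{13}$$

The basic rule satisfies (13) with $\bar\nu=\nu$, and the biased rule does so with $\bar\nu=\gamma_3/\alpha_{\min}$. Under such a rule, short accepted steps eventually force short trial steps.

**Lemma 2.** *Under a step-length rule, $\limsup\|s_k\|\le\kappa\bar\nu\limsup\|p_k\|$.*

*Proof.* Suppose that $\|p_k\|\le D$ for all $k\ge\ell$. If $\alpha_k\ge1/\bar\nu$ for all $k\ge\ell$, then $\|s_k\|\le\bar\nu D$ for these $k$. Otherwise (13) gives $\delta_{j+1}\le\bar\nu D$ for some $j\ge\ell$. By induction, $\delta_k\le\bar\nu D$ for all $k>j$, and so $\|s_k\|\le\kappa\bar\nu D$. □

## 6. First-Order Convergence without Bounded Matrices

From now on we assume that $f$ is continuously differentiable, that the iteration does not terminate, and that there are positive constants $L$, $G$, and $\Delta$ for which

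$$\|y_k\|\le L\|p_k\|,\qquad\|g_k\|\le G,\qquad f(x_0)-f(x_k)\le\Delta\qquad\text{for all }k.\tag{14}$$

These bounds hold if $g$ is locally Lipschitz continuous and the iterates are bounded. They also hold, with no assumption on the iterates, if $f$ is bounded below and $g$ has Lipschitz constant $L$ on $\mathbb{R}^n$. In that case one may take $\Delta=f(x_0)-\inf f$ and $G^2=2L\Delta$, because $f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L)$.

Let $b_k=-g_k^Ts_k$ and $\sigma=(1-\omega)\tau^2$. Conditions (3) and (8) imply that

$$0<s_k^TB_ks_k\le2b_k\quad\text{and}\quad y_k^Tp_k\ge(1-\omega)\alpha_kb_k.\tag{15}$$

We describe each iteration by the two numbers

$$z_k=\frac{L\alpha_kb_k}{\sigma\|g_k\|^2}\quad\text{and}\quad\chi_k=\frac{2\max(0,\ \|y_k\|^2-Ly_k^Tp_k)}{\sigma\alpha_k\|g_k\|^2}.\tag{16}$$

The first measures progress, since (7) gives

$$z_k\le\frac{L}{\eta_1\sigma}\,\frac{f(x_k)-f(x_{k+1})}{\|g_k\|^2}.\tag{17}$$

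The second measures the effect of nonconvexity on the update. Because $\|y_k\|\le L\alpha_k\|s_k\|$, it has a bound in which the step length does not appear:

$$\chi_k\le\frac{2L\|s_k\|\|y_k\|}{\sigma\|g_k\|^2}.\tag{18}$$

Let $\mathcal{N}$ be the set of indices at which (4) holds. The next lemma concerns a single iteration and does not depend on how $B_k$ was generated.

**Lemma 3.** *For every $k$,*

$$\Lambda_k\le\begin{cases}L+\chi_kR_k&\text{if }k\in\mathcal{N},\\ Lz_k&\text{otherwise,}\end{cases}\tag{19}$$

$$\frac{p_k^TB_kp_k}{y_k^Tp_k}\le\frac{4z_kR_k}{L},\tag{20}$$

*and*

$$z_k\ge\min\left(1,\ \frac{\tau\|g_k\|}{2\|B_k\|\|s_k\|}\right)^2.\tag{21}$$

*Proof.* Suppose first that $k\in\mathcal{N}$. By (4) and (15),

$$R_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}\ge\frac{\tau^2\|g_k\|^2}{2b_k},\tag{22}$$

and therefore

$$\frac1{y_k^Tp_k}\le\frac1{(1-\omega)\alpha_kb_k}\le\frac{2R_k}{\sigma\alpha_k\|g_k\|^2}.$$

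Multiplying by $\max(0,\|y_k\|^2-Ly_k^Tp_k)$ gives (19). Multiplying instead by $p_k^TB_kp_k$, which is at most $2\alpha_k^2b_k$, gives (20).

If $k\notin\mathcal{N}$, then (5) holds, and so $\|p_k\|\le\alpha_kb_k/(\tau\|g_k\|)$. Together with (15), this gives $\|p_k\|^2/y_k^Tp_k\le z_k/L$. Inequalities (19) and (20) now follow from $\|y_k\|^2\le L^2\|p_k\|^2$ and $p_k^TB_kp_k\le R_k\|p_k\|^2$.

Finally, in both cases $(1-\omega)\alpha_kb_k\le y_k^Tp_k\le L\alpha_k^2\|s_k\|^2$. Thus $\alpha_k\ge(1-\omega)b_k/(L\|s_k\|^2)$, and

$$z_k\ge\left(\frac{b_k}{\tau\|g_k\|\|s_k\|}\right)^2 .$$

The right-hand side is at least one if (5) holds. If (4) holds, then (22) gives $b_k\ge\tau^2\|g_k\|^2/(2\|B_k\|)$. This proves (21). □

Inequality (19) allows $\Lambda_k$ to be arbitrarily large. When $k\in\mathcal{N}$ and $\chi_k$ is small, however, a large added term is accompanied by a still larger subtracted term. We collect the iterations at which this may fail in the set

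$$\mathcal{E}=\{k\in\mathcal{N}\mid\chi_k>\tfrac12\}.$$

For $k\in\mathcal{E}$ we have $\chi_k>0$, and hence $\Lambda_k>L$.

**Lemma 4.** *For any choice of radii in Algorithm 5.1 and any $0\le\ell<m$,*

$$m-\ell\ \le\ \psi(B_\ell)+\frac{9L}{\eta_1\sigma}\sum_{k=\ell}^{m-1}\frac{f(x_k)-f(x_{k+1})}{\|g_k\|^2}+\sum_{\substack{k\in\mathcal{E}\\ \ell\le k<m}}\frac{\Lambda_k-L}{L}.\tag{23}$$

*Proof.* We combine (11) and (20), and then apply $\ln t\le t-1$ twice, to obtain

$$\begin{aligned}\psi(B_{k+1})-\psi(B_k)&\le\frac{\Lambda_k-R_k}{L}+\ln\frac{R_k}{2L}+\ln(8z_k)\\ &\le\frac{\Lambda_k-\frac12R_k}{L}+8z_k-2.\end{aligned}$$

If $k\notin\mathcal{E}$, then (19) gives $\Lambda_k-\frac12R_k\le L+Lz_k$, so the last expression is at most $9z_k-1$. If $k\in\mathcal{E}$, it is at most $9z_k-1+(\Lambda_k-L)/L$. We sum over $k$ and use $\psi(B_m)\ge0$ and (17). □

**Theorem 1.** *Let (14) hold. For any choice of radii, Algorithm 5.1 satisfies*

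$$\liminf_{k\to\infty}\|g_k\|^2\ \le\ \frac{4L}{\sigma}\limsup_{k\to\infty}\|s_k\|\|y_k\|.\tag{24}$$

*In particular, if $\delta_k\to0$, then $\liminf\|g_k\|=0$.*

*Proof.* If (24) is false, there are $\epsilon>0$ and $\ell$ such that $4L\|s_k\|\|y_k\|/\sigma\le\epsilon^2\le\|g_k\|^2$ for all $k\ge\ell$. By (18), none of these indices is in $\mathcal{E}$. Lemma 4 then gives

$$m-\ell\le\psi(B_\ell)+\frac{9L\Delta}{\eta_1\sigma\epsilon^2}$$

for every $m>\ell$, which is impossible. The last assertion follows from $\|s_k\|\|y_k\|\le2\kappa G\delta_k$. □

The last assertion is the property called P2 in [11]. There it is proved for bounded matrices and convergent iterates, and here it needs neither. The radii may tend to zero as slowly as one likes. They may also be summable, because the line search can leave the trust region.

We now apply the theorem to Gertz's algorithms as they stand.

**Theorem 2.** *Let Algorithm 5.1 use a step-length rule, such as either rule of [11]. If (14) holds and $\{p_k\}$ is bounded, then*

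$$\liminf_{k\to\infty}\|g_k\|^2\ \le\ \frac{4L\kappa\bar\nu}{\sigma}\Big(\limsup_{k\to\infty}\|p_k\|\Big)\Big(\limsup_{k\to\infty}\|y_k\|\Big).\tag{25}$$

*In particular, if $g$ is locally Lipschitz continuous and $x_k\to x^*$, then $g(x^*)=0$.*

*Proof.* Inequality (25) follows from Theorem 1 and Lemma 2. If $x_k\to x^*$, then (14) holds and $p_k\to0$. Hence $\|g(x^*)\|=\liminf\|g_k\|=0$. □

The extra condition on the line search imposed in [11, (17)] is not needed. Inequality (25) shows that a failing run with bounded steps must keep jumping between points with different gradients. For some classes of functions this cannot happen.

**Corollary 1.** *Let $g$ be locally Lipschitz continuous, let $\{x\mid f(x)\le f(x_0)\}$ be bounded, and let a step-length rule be used. Then $\liminf\|g_k\|=0$ in each of the following cases.*

*(a) The function $f$ is strictly quasiconvex, meaning that $f(w)<\max(f(u),f(v))$ whenever $w$ lies strictly between distinct points $u$ and $v$.*

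*(b) The function $f$ is real analytic on $\mathbb{R}^n$ and is nonincreasing along each segment from $x_k$ to $x_{k+1}$.*

*Proof.* Suppose that $\liminf\|g_k\|>0$. By (25) and compactness, there is a subsequence along which $x_k\to u$ and $x_{k+1}\to v$, with $g(u)\ne g(v)$ and $g(u)\ne0$. The function values converge, so $f(u)=f(v)$, and (7) gives $g(u)^T(v-u)=0$.

In case (a), the point $w=\frac12(u+v)+tg(u)$ satisfies $f(w)<f(u)$ for small $t>0$. Quasiconvexity then requires $g(u)^T(w-u)\le0$, but this quantity equals $t\|g(u)\|^2$.

In case (b), $f$ is constant on the segment from $u$ to $v$. By analyticity it is constant on the whole line through them, which contradicts the boundedness of the level set. □

The monotonicity in (b) holds, for example, if $\alpha_k$ is the least $\alpha>0$ with $g(x_k+\alpha s_k)^Ts_k=\eta_1g_k^Ts_k$.

Lemma 4 also bounds the number of iterations. Let $k_\epsilon$ denote the first index at which $\|g_k\|<\epsilon$.

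**Corollary 2.** *Let (14) hold. Suppose that $f$ is twice continuously differentiable, with $-\mu I\preceq\nabla^2f\preceq LI$ on a convex set containing the iterates, where $\mu\ge0$. If $4L\mu\|s_k\|\|p_k\|\le\sigma\epsilon^2$ for all $k<k_\epsilon$, then*

$$k_\epsilon\le\psi(B_0)+\frac{9L\Delta}{\eta_1\sigma\epsilon^2}.$$

*When $\mu=0$, this bound holds for every $\epsilon>0$ and every choice of radii.*

*Proof.* We have $y_k=Hp_k$, where $H$ is the average of the Hessian along the step. Since $(H+\mu I)(LI-H)\succeq0$ and $y_k^Tp_k>0$,

$$\|y_k\|^2\le Ly_k^Tp_k+L\mu\|p_k\|^2.$$

Thus $\chi_k\le2L\mu\|s_k\|\|p_k\|/(\sigma\epsilon^2)\le\frac12$ for $k<k_\epsilon$, and Lemma 4 gives the bound. □

## 7. Strengthening the Results with a Cap on the Radius

To obtain a complexity bound for general nonconvex functions, we must control the last sum in (23). Choose constants $\Gamma>0$ and $\lambda\ge0$, and impose the cap

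$$\delta_k\le\frac{\Gamma}{W_k},\qquad\text{where}\quad W_k=\operatorname{tr}B_k+\sum_{j=0}^{k-1}\max(0,\Lambda_j-\lambda).\tag{26}$$

The accumulated denominator is similar in spirit to that of adaptive gradient methods [10]. The choice $\lambda=0$ is allowed, and no constant of the problem needs to be known.

**Algorithm 7.1.** *Capped Wolfe Trust-Region BFGS Algorithm*

Apply Algorithm 5.1 with $\delta_0\le\Gamma/W_0$, and choose each new radius as follows.
  Compute a tentative radius $\tilde\delta_{k+1}$ by a step-length rule.
  $\delta_{k+1}\leftarrow\min(\tilde\delta_{k+1},\ \Gamma/W_{k+1})$

**Theorem 3.** *Let (14) hold, with $L$ chosen so that $L\ge\lambda$. Then Algorithm 7.1 satisfies $\lim_{k\to\infty}\|g_k\|=0$. Moreover, for every $\epsilon>0$,*

$$k_\epsilon\le\psi(B_0)+\frac1{\sigma\epsilon^2}\left(\frac{9L\Delta}{\eta_1}+12\kappa\Gamma G\right).\tag{27}$$

*Proof.* Since $R_k\le\|B_k\|\le W_k$, the cap gives $\|B_k\|\|s_k\|\le\kappa\Gamma$. By (17) and (21),

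$$\sum_{k=0}^\infty\|g_k\|^2\min\left(1,\frac{\tau\|g_k\|}{2\kappa\Gamma}\right)^2\le\frac{L\Delta}{\eta_1\sigma},\tag{28}$$

and so $g_k\to0$.

Now let $A=4\kappa L\Gamma G/(\sigma\epsilon^2)$. By (18) and (26), $\chi_k\le A/W_k$ for all $k<k_\epsilon$. Suppose that $\mathcal{E}$ has a member less than $k_\epsilon$, and let $j$ be the largest one. Because $\chi_j>\frac12$, we have $W_j<2A$. Because $L\ge\lambda$, it follows that

$$\sum_{k\in\mathcal{E},\ k<j}(\Lambda_k-L)\le W_j<2A.$$

For the remaining term, (19) gives $\Lambda_j-L\le\chi_jR_j\le\chi_jW_j\le A$. Therefore, with $\ell=0$ and $m=k_\epsilon$, the last sum in (23) is at most $3A/L$. This is also true if the sum is empty, and (27) follows. □

Inequality (28) alone would give only $k_\epsilon=O(\epsilon^{-4})$. The improvement comes from the correction of large eigenvalues by the BFGS update, as expressed in Lemma 4.

If $f$ is bounded below, $g$ has Lipschitz constant $L$ on $\mathbb{R}^n$, and we take $\lambda=0$ and $\Gamma=\|g_0\|$, then (27) gives

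$$k_\epsilon\le\psi(B_0)+\left(\frac9{\eta_1}+24\kappa\right)\frac{L\,(f(x_0)-\inf f)}{\sigma\epsilon^2}.$$

For the Euclidean norm the second term does not depend on $n$. It has the order of the lower bound for first-order methods on this class of functions [3]. We count iterations, each consisting of one subproblem and one line search, and we do not bound the number of evaluations within a search.

We next show that neither the trust region nor the cap interferes with fast local convergence. We use the following result of Byrd and Nocedal [1, Theorem 3.2], which does not depend on how the steps are chosen.

**Lemma 5 (Byrd and Nocedal).** *Let $\{B_k\}$ be generated by (9) from a positive-definite $B_0$, with $y_k^Tp_k>0$ for all $k$. Suppose that $\sum_k\|y_k-H_*p_k\|/\|p_k\|<\infty$ for some symmetric positive-definite $H_*$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-H_*)p_k\|/\|p_k\|\to0$.*

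**Theorem 4.** *Consider Algorithm 7.1, or Algorithm 5.1 with a step-length rule. Suppose that the subproblems are solved exactly, that $\eta_1<\frac12$, and that $\alpha_k=1$ whenever this value satisfies the strong Wolfe conditions. Suppose also that $x_k\to x^*$, that $\nabla^2f$ is Lipschitz continuous near $x^*$, and that $H_*=\nabla^2f(x^*)$ is positive definite. Then $x_{k+1}=x_k-B_k^{-1}g_k$ for all large $k$, and the convergence is Q-superlinear.*

*Proof.* By Theorem 2 or Theorem 3, $g(x^*)=0$. After enlarging $L$ if necessary, we may choose $\ell$ so that the iterates with $k\ge\ell$ lie in a ball about $x^*$ on which $\mu_*I\preceq\nabla^2f\preceq LI$, where $\mu_*>0$. For these $k$ we have $\Lambda_k\le L$, and so $k\notin\mathcal{E}$.

Let $h_k=f(x_k)-f(x^*)$. Since $\|g_k\|^2\ge2\mu_*h_k$ and $(h_k-h_{k+1})/h_k\le\ln(h_k/h_{k+1})$, Lemma 4 gives

$$m-\ell\le\psi(B_\ell)+\frac{9L}{2\mu_*\eta_1\sigma}\ln\frac{h_\ell}{h_m}.$$

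Thus $h_k$, $\|x_k-x^*\|$, and $\|p_k\|$ tend to zero R-linearly. The Lipschitz continuity of the Hessian now shows that Lemma 5 applies. In particular, $W_k=O(k)$, so $\Gamma/W_{k+1}$ eventually exceeds $\|p_k\|_k$. For either algorithm, therefore,

$$\delta_{k+1}\ge\|p_k\|_k\quad\text{for all large }k.\tag{29}$$

By Lemmas 1 and 5, there is a $c>0$ such that $c\|s_k\|^2\le s_k^TB_ks_k\le b_k$. Hence $s_k\to0$. Because $s_k$ is parallel to $p_k$, Taylor's theorem and Lemma 5 give

$$\begin{aligned}f(x_k+s_k)-f(x_k)&=-b_k+\tfrac12s_k^TB_ks_k+o(b_k),\\ g(x_k+s_k)^Ts_k&=-b_k+s_k^TB_ks_k+o(b_k).\end{aligned}\tag{30}$$

For large $k$, the unit step therefore satisfies (7) and $g(x_k+s_k)^Ts_k\le\omega b_k$. If it also satisfies (8), then $\alpha_k=1$. If it does not, convexity along the step shows that no $\alpha\le1$ satisfies (8). In both cases $\alpha_k\ge1$.

Let $d_k=-B_k^{-1}g_k$. If $k$ is large and $s_k\ne d_k$, then $\|s_k\|_k=\delta_k$, and (29) gives $\delta_{k+1}\ge\delta_k$. This cannot happen for all large $k$, because $s_k\to0$. Thus $s_k=d_k$ for arbitrarily large $k$.

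At such an index $s_k^TB_ks_k=b_k$, so (30) gives $\alpha_k=1$. Then

$$g_{k+1}=y_k-B_kp_k=o(\|p_k\|).\tag{31}$$

If $k$ is large enough, it follows that $\|d_{k+1}\|\le\|p_k\|/\kappa\le\delta_{k+1}$, and hence $s_{k+1}=d_{k+1}$. By induction, $p_k=d_k$ for all large $k$. Equation (31) now gives $\|g_{k+1}\|=o(\|g_k\|)$, which is equivalent to Q-superlinear convergence because $H_*$ is nonsingular. □

## 8. Other Quasi-Newton Updates

Lemma 3 does not use the formula for $B_{k+1}$, so it can be applied to other updates. We first consider the restricted Broyden class, in which the term

$$\phi_k(p_k^TB_kp_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Tp_k}-\frac{B_kp_k}{p_k^TB_kp_k},\tag{32}$$

is added to the right-hand side of (9). The value $\phi_k=1$ gives the DFP update.

**Theorem 5.** *Let (14) hold, and let Algorithm 5.1 use a Broyden update with $0\le\phi_k\le\bar\phi<1$. If $\{s_k\}$ is bounded and $y_k\to0$, then $\liminf\|g_k\|=0$. In particular, under a step-length rule, the limit of a convergent sequence of iterates is stationary.*

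*Proof.* Suppose that $\|g_k\|$ is bounded away from zero. Then $\chi_k\to0$ by (18), and $\sum z_k<\infty$ by (17). By the triangle inequality, the trace of the term (32) is at most $\bar\phi(1+\zeta_k)^2R_k$, where

$$\zeta_k=\frac{s_k^TB_ks_k}{\|B_ks_k\|}\,\frac{\|y_k\|}{y_k^Ts_k}.$$

The first factor is at most $2b_k/(\tau\|g_k\|)$ if (4) holds. It is at most $\|s_k\|\le b_k/(\tau\|g_k\|)$ if (5) holds. Since $y_k^Ts_k\ge(1-\omega)b_k$, we conclude that $\zeta_k\to0$.

Let $\theta=\frac12(1-\bar\phi)$. For large $k$ we have $\bar\phi(1+\zeta_k)^2+\chi_k\le1-\theta$, and so (19) gives

$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k\le L+Lz_k-\theta R_k.$$

Adding the positive-semidefinite term (32) cannot decrease the determinant. Hence, by (20),

$$\psi(B_{k+1})-\psi(B_k)\le1+z_k-\frac{\theta R_k}{L}+\ln\frac{\theta R_k}{L}+\ln\frac{4z_k}{\theta}\le\Big(1+\frac4\theta\Big)z_k-1.$$

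Thus $\psi(B_k)\to-\infty$, which is impossible. The last assertion follows from Lemma 2. □

We turn to the limited-memory BFGS method [14]. Here $B_k$ is obtained by applying (9), with at most the $q\ge1$ most recent pairs $(p_j,y_j)$, to a positive-definite matrix $B_k^{(0)}$. We set $\Lambda_j=0$ for $j<0$ and assume that $\|B_k^{(0)}\|\le\max(\beta,\Lambda_{k-1})$ for a constant $\beta$. This covers a fixed initial matrix as well as the usual scaling $B_k^{(0)}=\Lambda_{k-1}I$. For this method the cap can be chosen in advance.

**Theorem 6.** *Let (14) hold, with $L$ chosen so that $L\ge\beta$, and let Algorithm 5.1 use the limited-memory BFGS matrices.*

*(a) If $\{s_k\}$ is bounded and $\|s_k\|\|y_k\|\to0$, then $\liminf\|g_k\|=0$. This applies if $\delta_k\to0$, and also if a step-length rule is used and $p_k\to0$.*

*(b) If $\delta_k\le D/(k+1)$ for all $k$ and some $D>0$, then for every $\epsilon>0$,*

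$$k_\epsilon\le2+\frac{L}{\sigma\epsilon^2}\left(96q^3\kappa GD+\frac{64\Delta}{\eta_1}\right).$$

*Proof.* Define

$$V_k=\sum_{i=1}^q(q+1-i)\Lambda_{k-i}\quad\text{and}\quad U_k=\frac12+\frac{V_k}{L}.$$

An update with the pair $(p_j,y_j)$ increases the norm of a matrix by at most $\Lambda_j$. Therefore $R_k\le\|B_k\|\le L+2V_k=2LU_k$. Furthermore,

$$V_{k+1}=V_k-\sum_{i=1}^q\Lambda_{k-i}+q\Lambda_k\le\Big(1-\frac1q\Big)V_k+q\Lambda_k.$$

By (19), $\Lambda_k\le L(1+z_k+2\chi_kU_k)$, and so

$$U_{k+1}\le t_kU_k+q(2+z_k),\qquad\text{where}\quad t_k=1-\frac1q+2q\chi_k.\tag{33}$$

For part (a), suppose that $\|g_k\|$ is bounded away from zero. Then $\chi_k\to0$ and $z_k\to0$. By (33), $\{U_k\}$ is bounded, and hence so is $\{B_k\}$. But then (21) bounds $z_k$ away from zero, which is a contradiction. The two special cases follow from (14) and Lemma 2.

For part (b), let $m=k_\epsilon$, which is finite by part (a), and put

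$$J=\frac{16q^2\kappa LGD}{\sigma\epsilon^2},\qquad K=\lceil3qJ\rceil,\qquad Z=\frac{L\Delta}{\eta_1\sigma\epsilon^2},\qquad\vartheta=1-\frac1{2q}.$$

It suffices to prove that $m\le\max(2K,64Z)$. We may assume that $m\ge2K$ and $m\ge Z$. In particular $m\ge1$, so $\epsilon\le G$. By (17), $\sum_{k<m}z_k\le Z$. By (18), for $k<m$,

$$t_k\le1-\frac1q+\frac{J}{2q(k+1)}\le\vartheta\max\Big(1,\frac J{k+1}\Big).$$

The product of all the factors $\max(1,J/(k+1))$ is $J^{\lfloor J\rfloor}/\lfloor J\rfloor!$, which is at most $e^J$.

Consider a product $t_h\cdots t_{k-1}$ with $h\le k$ and $K\le k<m$. If $h\ge J$, it is at most $\vartheta^{k-h}$. If $h<J$, then $K-h\ge2qJ$, and the product is at most $e^J\vartheta^{k-h}\le\vartheta^{k-K}$. For each fixed $h$, the sum of these products over $k$ is therefore at most $2q$. We expand the recurrence (33) from $U_0=\frac12$ and sum to obtain

$$\sum_{k=K}^{m-1}U_k\le2q\Big(\frac12+2qm+qZ\Big)\le7q^2m.$$

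This sum has at least $m/2$ terms, so at least $m/4$ of them satisfy $U_k\le28q^2$. At these indices,

$$\|B_k\|\|s_k\|\le\frac{56q^2\kappa LD}{3qJ}=\frac{7\sigma\epsilon^2}{6qG}\le2\tau\epsilon,$$

and (21) gives $z_k\ge1/16$. Hence $m/64\le Z$. □

## 9. Two Examples

The restrictions in Theorems 2 and 5 cannot simply be removed. We show this by checking that two known line-search examples are also runs of the trust-region method. In both, the norm is Euclidean and the subproblems are solved exactly.

For any $0<\eta_1<\omega<1$, Diao [6, Theorem 1 and Lemma 4] constructs a function $f\in C^\infty(\mathbb{R}^2)$ that is bounded below and has a Lipschitz gradient. On this function, line-search BFGS with $B_0=I$ takes strong Wolfe steps for which

$$\|p_k\|=\|g_k\|=1,\qquad g_{k+1}^Tp_k=0,\qquad a_k=-g_k^Tp_k=\sin(\pi/2^{k+1}).$$

**Proposition 1.** *Let $\delta_0=1$ and $\nu\ge\sqrt2$. This sequence is a run of Algorithm 5.1 under either of Gertz's radius rules, with $\hat\delta=\nu\|p_k\|$. Thus a step-length rule alone does not imply $\liminf\|g_k\|=0$.*

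*Proof.* Both rules give $\delta_k\ge\sqrt2$ for $k\ge1$. The quasi-Newton step has length $1/\alpha_k$, and $\alpha_0=1$. It therefore suffices to show that $1/\alpha_k\le\sqrt2$.

We have $y_k^Tp_k=a_k$ and $p_k^TB_kp_k=\alpha_ka_k$, so (11) gives $1/\alpha_k=\det B_{k+1}/\det B_k$. In particular, $\det B_1=1$. For $k\ge1$, let $P$ be the matrix with columns $p_{k-1}$ and $p_k$. Since $B_kp_{k-1}=y_{k-1}$ and $B_kp_k=-\alpha_kg_k$,

$$P^TB_kP=\operatorname{diag}(a_{k-1},\alpha_ka_k).$$

Also $|\det P|=a_k$, because $g_k$ is a unit normal to $p_{k-1}$. Hence

$$\det B_{k+1}=\frac{\det B_k}{\alpha_k}=\frac{a_{k-1}}{a_k}=2\cos\frac{\pi}{2^{k+1}}.$$

Thus $\det B_2=\sqrt2$, and all later determinants lie in $[\sqrt2,2]$. No ratio of consecutive determinants exceeds $\sqrt2$. □

On the same function, Algorithm 7.1 drives the gradient to zero by Theorem 3.

The second example is the planar DFP sequence of Liu et al. [13, Section 2]. Its objective is strongly convex, its iterates are bounded, and its steps satisfy the strong Wolfe conditions. It has $\|g_k\|\to1$, $p_k\to0$, and $\|p_{k+1}\|/\|p_k\|\to1$. Their Lemmas 3 and 4 give $\alpha_{2j}\to3/2$ and $\alpha_{2j+1}\to3$. Hence $\|B_{k+1}^{-1}g_{k+1}\|<\|p_k\|$ for all large $k$, and the tail of the sequence is a run under any step-length rule. The first assertion of Theorem 5 is therefore false for $\bar\phi=1$.

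## 10. Conclusion

A Wolfe search along a trust-region step does more than keep the BFGS matrices positive definite. When the trial steps are short relative to the gradient, it also makes the update correct its own growth, whether or not the objective is convex. As a result, Gertz's algorithms cannot converge to a nonstationary point of a function with a locally Lipschitz gradient. For functions that are bounded below and have a Lipschitz gradient, the cap (26) gives $g_k\to0$ and an $O(\epsilon^{-2})$ iteration bound with no hypothesis on the matrices.

We have not shown that $p_k\to0$ implies $g_k\to0$ for the uncapped algorithms, only that it implies $\liminf\|g_k\|=0$. We also do not know whether a cap fixed in advance gives a polynomial bound for the full BFGS update, as it does for the limited-memory update. All of our results assume exact arithmetic, and we have not tested the cap numerically.
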